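\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}

\title{The Memory Needed for Multifractal Scaling of the Partition Function of Stationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear scaling of the partition function is the usual evidence for multifractality, but heavy tails alone can produce it. We ask how much dependence such evidence implies for strictly stationary data, with no assumption on the marginal distribution.

Suppose that the partition function of $n$ observations, at positive orders and block lengths $t=n^s$, has a growth rate that is smooth near a given point, and that its Legendre dimension there is neither $0$ nor $1$. We prove that the maximal correlation at lag $t$ stays bounded away from zero. Up to a factor $n^{o(1)}$, the strong mixing coefficient at lag $t$ is at least the proportion of blocks that carry the statistic, which exceeds $t/n$. Under explicit convexity and slope conditions we find the exact exponent of the least strong mixing coefficients compatible with a given growth rate.

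For the mixing rate $k^{-\theta}$, fractional dimensions are therefore impossible at block lengths above $n^{1/(1+\theta)}$. Below this length, every scaling function in a large concave class occurs at all orders above a prescribed moment index. For stationary random fields, weak dependence forces integer dimensions.
\end{abstract}

\section{Introduction}

The partition function averages a power of the sums of a sample over consecutive blocks. Its slope against the block length, on logarithmic axes, is the empirical scaling function. The Legendre transform of that function is read as a spectrum of fractal dimensions. For multiplicative cascades this procedure is well understood (Ossiander and Waymire, 2000; Bacry et al., 2010; Lude\~na and Soulier, 2014).

Independent heavy-tailed data also give a nonlinear scaling function (Nakao, 2000; Sly, 2005; Heyde, 2009; Zamparo, 2017). Grahovac et al.\ (2013) studied the growth rate of the partition function under regular variation and exponential strong mixing, and Grahovac and Leonenko (2014) discussed the consequences for detecting multifractality. Heavy tails and long-range dependence are commonly treated as its two possible sources (Kantelhardt et al., 2002). Kwapie\'n et al.\ (2023) argue, from moment calculations without dependence and from simulations, that only the second source can give more than a two-point spectrum. Zamparo (2017) asks what happens for general dependent processes. These works start from a model and compute its scaling. Someone who has only the scaling needs the opposite implication, and we know of no general result in that direction.

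In Section 2 we prove such an implication for arbitrary stationary data whose partition function has a smooth growth rate. A dimension other than $0$ and $1$ at block length $t$ forces a correlation of order one between functions of the data that are $t$ steps apart. It also forces an explicit lower bound on the strong mixing coefficient, which we show to be best possible. No moments, regular variation or limit theorem for the sums are assumed.

In Section 3 we apply this to weakly dependent data. Under $\rho$-mixing, at any rate, only the dimensions $0$ and $1$ occur. Under strong mixing at rate $k^{-\theta}$ there is a transition at the block length $n^{1/(1+\theta)}$. Above it the same zero--one law holds. Below it a strictly concave scaling function can occur, however large $\theta$ is. We also treat random fields. Section 4 gives examples, Section 5 discusses the scope of the results, and the proofs are in Section 6.

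\section{The partition function}

For each $n$, let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence, of which we observe $X_1,\dots,X_n$. Its law may depend on $n$, and we call the whole family an \emph{array}. This covers a single sequence, as well as the increments of a process sampled more and more finely. For $q>0$ and $0<s<1$ put
\[
S_q(n,t)=\frac1{\lfloor n/t\rfloor}\sum_{i=1}^{\lfloor n/t\rfloor}\Bigg|\sum_{j=1}^{\lfloor t\rfloor}X_{\lfloor t\rfloor(i-1)+j}\Bigg|^q,
\qquad
R_n(q,s)=\frac{\ln S_q(n,n^s)}{\ln n}.
\]

\begin{definition}\label{def:rate}
A real function $R$ on an open set $U\subset(0,\infty)\times(0,1)$ is a \emph{growth rate} of the array if, for every finite $F\subset U$ and every $\varepsilon>0$,
\[
\liminf_{n\to\infty}P\Big(\max_{(q,s)\in F}|R_n(q,s)-R(q,s)|<\varepsilon\Big)>0.
\]
\end{definition}

A deterministic limit in probability is a growth rate. The definition also allows a pattern that appears only with some non-vanishing probability. Where the derivatives exist, write
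\begin{equation}\label{eq:quantities}
h=\partial_qR,\qquad \tau=\partial_sR,\qquad u=qh-R,\qquad D=1+\partial_su .
\end{equation}
Here $\tau$ is the local slope of the log-log plot. The statistic $S_q(n,n^s)$ is carried by blocks whose sums have size about $n^h$, and these form a proportion of about $n^{-u}$ of all blocks. Their number $n^{1-s-u}$ varies with the block length $t$ like $t^{-D}$, so we call $D$ the \emph{dimension}. If $R$ is $C^2$, then $D=1+q\,\partial_q\tau-\tau$, which is the usual Legendre spectrum.

By H\"older's inequality, $R$ is convex in $q$. Comparison of power means and of $\ell^q$ norms shows that $R/q$ is non-decreasing in $q$ and that $(R+1-s)/q$ is non-increasing. Hence $u$ is non-decreasing in $q$ and
\begin{equation}\label{eq:urange}
0\le u\le 1-s .
\end{equation}
At the lower end typical blocks dominate, and at the upper end the largest block does.

Let $\mathcal F_0=\sigma\{X_i:i\le0\}$ and $\mathcal F^k=\sigma\{X_i:i\ge k\}$ for real $k\ge1$. The strong mixing and maximal correlation coefficients of the $n$th sequence are
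\[
a_n(k)=\sup_{A\in\mathcal F_0,\,B\in\mathcal F^k}|P(A\cap B)-P(A)P(B)|,
\qquad
\rho_n(k)=\sup_{f\in L^2(\mathcal F_0),\,g\in L^2(\mathcal F^k)}\Corr(f,g).
\]
For a single sequence we omit $n$. If $f$ and $g$ take values in $[0,1]$, integration over their level sets gives $\Cov(f,g)\le a_n(k)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $R$ be a growth rate of a stationary array. Suppose that both partial derivatives of $R$ exist at $(q,s)$ and that, at this point,
\[
0<u<1-s\qquad\text{and}\qquad\tau\notin\{0,1\}.
\]
Then there is $c>0$, depending only on $q,s,\tau,u$, with the following property. For every $\varepsilon\in(0,s)$ and all large $n$ there are $[0,1]$-valued random variables $f$ and $g$, measurable with respect to $\mathcal F_0$ and $\mathcal F^{n^{s-\varepsilon}}$ respectively, such that
\begin{equation}\label{eq:main}
\Corr(f,g)>c\qquad\text{and}\qquad\Cov(f,g)>n^{-u-\varepsilon}.
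\end{equation}
In particular, $\rho_n(n^{s-\varepsilon})>c$ and $a_n(n^{s-\varepsilon})>n^{-u-\varepsilon}$.
\end{theorem}

\begin{corollary}[Zero--one law]\label{cor:01}
Let $R$ be a growth rate of a stationary array that is $C^2$ near $(q,s)$. If $D(q,s)\notin\{0,1\}$, then $u(q,s)<1-s$ and
\[
a_n(n^s)\ge n^{-u(q,s)-o(1)},\qquad\liminf_{n\to\infty}\rho_n(n^s)>0 .
\]
Consequently, $D(q,s)\in\{0,1\}$ if $a_n(n^s)\le n^{s-1+o(1)}$ or if $\rho_n(n^s)\to0$.
\end{corollary}

To see where the two exceptional slopes come from, suppose that a block of length $t$ has an unusually large sum. If distant parts of the block are nearly independent, the sum is due to one short disturbance. A disturbance with a large total is noticed anywhere in the block, and the chance of that is proportional to $t$. A disturbance whose terms cancel is noticed only when an end of the block cuts through it, and the chance of that does not depend on $t$. Any other power of $t$ requires distant disturbances to occur together.

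The exponent $u$ cannot be improved. The next theorem identifies the least strong mixing coefficients that can produce a given growth rate, simultaneously for all lags $n^s$ below the largest block length considered.

\begin{theorem}\label{thm:sharp}
Let $R$ be $C^1$ and convex in $q$ on a non-degenerate rectangle $U=[q_1,q_2]\times[s_1,s_2]\subset(0,\infty)\times(0,1)$. Suppose that $0<u<1-s$ and $0\le\tau\le q$ on $U$, and put
\[
u_*(s)=\min\{u(q,\sigma):(q,\sigma)\in U,\ \sigma\ge s\},\qquad 0<s<s_2 .
\]
\begin{enumerate}
\item[(a)] There is a stationary array for which $R_n\to R$ in probability at each point of $U$ and $a_n(n^s)\le n^{-u_*(s)+o(1)}$ for every $s\in(0,s_2)$.
\item[(b)] If the points where $\tau\notin\{0,1\}$ are dense in $U$, then every stationary array with growth rate $R$ on the interior of $U$ satisfies $a_n(n^s)\ge n^{-u_*(s)-o(1)}$ for every $s\in(0,s_2)$.
\end{enumerate}
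\end{theorem}

\begin{remark}
Stationarity cannot be dropped from Theorem \ref{thm:main}, since a deterministic multifractal sequence has independent terms.
\end{remark}

\begin{remark}\label{rem:moments}
Multifractality is often defined through moments. Theorem \ref{thm:main} remains true if $R(q,s)$ is instead the limit of $\ln E|X_1+\dots+X_{\lfloor n^s\rfloor}|^q/\ln n$. The condition $u<1-s$ is then unnecessary.
\end{remark}

\section{Applications to weakly dependent data}

We first consider data whose log-log plots are asymptotically straight over a range of block lengths. We then locate the block length at which a polynomial mixing rate starts to restrict them. Finally we turn to random fields.

\subsection{Scaling function}

\begin{definition}
Let $Q\subset(0,\infty)$ and $I\subset(0,1)$ be open intervals. An array has \emph{scaling function} $\tau(q)$ on $Q\times I$ if it has there a growth rate of the form $R(q,s)=R_0(q)+s\tau(q)$.
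\end{definition}

When the growth rate is a limit in probability, $\tau(q)$ is the limit of the regression slope over any fixed grid in $I$. The next theorem needs no smoothness.

\begin{theorem}\label{thm:scaling}
Let a stationary array have scaling function $\tau$ on $Q\times I$, and let $0<s_0<\sup I$.
\begin{enumerate}
\item[(a)] Suppose that $a_n(n^{s_0})=O(n^{s_0-1})$ or that $\rho_n(n^{s_0})\to0$. Then $Q$ splits into three consecutive intervals, some possibly empty. On the first, $\tau(q)=H_1q$. On the second, $\tau$ is identically $0$ or identically $1$. On the third, $\tau(q)=1+H_2q$. Here $H_1$ and $H_2$ are constants.
\item[(b)] Suppose that $\inf Q=0$, that $R(0+,s)=0$ for $s\in I$, and that $a_n(n^{s_0})=O(n^{-v})$ for some $v>0$. Then $\tau$ is linear near $0$.
\end{enumerate}
\end{theorem}

Part (a) applies to every $\rho$-mixing sequence, and hence to every $\phi$-mixing sequence, however slow the rate (see Bradley, 2005, for these conditions). Part (b) concerns the intermittency coefficient $-\tau''(0+)$, a common measure of multifractality. When $R(0+,s)=0$, a non-zero value of this coefficient on any range $I$ excludes every polynomial rate of strong mixing.

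\subsection{The critical block length}

Let a single sequence satisfy $a(k)=O(k^{-\theta})$, and put
\[
s_\theta=\frac1{1+\theta}.
\]
Then $a(n^s)=O(n^{s-1})$ for $s\ge s_\theta$. So the zero--one law holds for $s\ge s_\theta$, and Theorem \ref{thm:scaling}(a) applies as soon as $I$ reaches above $s_\theta$. Below $s_\theta$ both conclusions fail.

\begin{theorem}\label{thm:critical}
Let $\theta>0$ and $\alpha>0$. Let $\tau$ be a concave $C^1$ function on $[0,\infty)$ with
\[
\tau(0)=0,\qquad0\le\tau'\le1,\qquad D(q)=1+q\tau'(q)-\tau(q)\ge0 .
\]
There is a strictly stationary sequence with $a(k)=O(k^{-\theta})$, with $E|X_1|^q$ finite for $q<\alpha$ and infinite for $q>\alpha$, such that
\begin{equation}\label{eq:critical}
R_n(q,s)\overset{P}{\to}s\tau(q)+s_\theta\big(Aq-\theta-\tau(q)\big),\qquad A=\frac{\theta+\tau(\alpha)}{\alpha},
\end{equation}
for all $q\ge\alpha$ and $0<s<s_\theta$.
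\end{theorem}

Given $s$ and $0<v<1-s$, choose $\theta=v/s$. Then $s<s_\theta$ and $a(n^s)=O(n^{-v})$. Thus the exponent $s-1$ in Corollary \ref{cor:01} is sharp for every $s$, even for a single sequence.

\subsection{Random fields}

For each $n$, let $(X_i)_{i\in\mathbb Z^d}$ be a strictly stationary field observed on $\{1,\dots,n\}^d$. Use cubes of dyadic side $t=2^{\lfloor s\log_2n\rfloor}$, and define $S_q$ by averaging over the $\lfloor n/t\rfloor^d$ complete cubes of the grid. Define $R_n$, growth rates, $h$, $\tau$ and $u$ as before. Now $0\le u\le d(1-s)$, and the dimension is $D=d+\partial_su$. The past and the future are replaced by half-spaces $\{i_\nu\le0\}$ and $\{i_\nu\ge k\}$, and the coefficients $a_n(k)$ and $\rho_n(k)$ are maximized over the direction $\nu$.

\begin{theorem}\label{thm:fields}
Let $R$ be a growth rate of an array of stationary fields, with both partial derivatives at $(q,s)$. If $0<u<d(1-s)$ and $\tau\notin\{0,1,\dots,d\}$, the conclusion of Theorem \ref{thm:main} holds in some coordinate direction, with $c$ depending also on $d$. If $R$ is $C^2$ near $(q,s)$, and either $a_n(n^s)\le n^{d(s-1)+o(1)}$ or $\rho_n(n^s)\to0$, then $D(q,s)\in\{0,1,\dots,d\}$.
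\end{theorem}

\section{Examples}

\subsection{Example 1 - independent heavy-tailed data}

For centred i.i.d.\ data with a regularly varying tail of index $\alpha>2$, and for $q>\alpha$, the growth rate is $\max\{sq/2,\ s+q/\alpha-1\}$ (Grahovac et al., 2013). On the first branch $u=0$ and $D=1$. On the second $u=1-s$ and $D=0$. A regression over all $s\in(0,1)$ nevertheless gives a curved function of $q$, because the point where the branches meet moves with $q$. Curvature is therefore evidence of memory only when it is curvature of the local slope.

\subsection{Example 2 - the exceptional slopes}

Let $\xi_i$ be independent Bernoulli variables with mean $n^{-v}$, where $0<v<1$. For $X_i=\xi_i$ and $s<v$, counting the non-zero blocks gives $R=s-v$, so that $u=v-s$ and $\tau=1$. For $X_i=\xi_i-\xi_{i-1}$ and $s<1-v$ it gives $R=-v$, so that $u=v$ and $\tau=0$. In both cases $0<u<1-s$ and $a_n(2)=0$. Neither exception can be removed from Theorem \ref{thm:main}.

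Cancellation also occurs with regularly varying tails. If the $\xi_i$ are i.i.d.\ Pareto with index $\alpha$, their differences have $R=0$ for $q<\alpha$. So Theorem 1 of Grahovac et al.\ (2013) needs an additional hypothesis in the dependent case. Our proofs do not use that theorem.

\subsection{Example 3 - log-normal scaling}

The log-normal multifractal random walk has scaling function
\[
\tau(q)=(\tfrac12+\lambda)q-\tfrac12\lambda q^2,\qquad 0<\lambda<\tfrac12,
\]
for $q<q^*=\sqrt{2/\lambda}$. The growth rate that corresponds to one integral scale is $R(q,s)=(s-1)\tau(q)$, for which $u=(1-s)\lambda q^2/2$.

Letting $q\downarrow0$ in Corollary \ref{cor:01}, we find that any stationary array with this growth rate has $a_n(n^s)=n^{-o(1)}$ for every $s\in(0,1)$. If $R$ has to be matched only on $[q_1,q_2]\times[s_1,s_2]$, with $q_2<q^*$, Theorem \ref{thm:sharp} shows that the least possible coefficient at the lags $n^s$, $s<s_2$, is
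\[
n^{-(1-s_2)\lambda q_1^2/2+o(1)} .
\]
Finally, $\tau$ continued linearly beyond $q^*$ satisfies the assumptions of Theorem \ref{thm:critical}. For instance, there is a sequence with moment index $3$ and $a(k)=O(k^{-2})$ that has exactly this scaling function for $q>3$ and $s<1/3$.

\section{Summary and discussion}

For stationary data, the dimensions $0$ and $1$ can be produced without long-range dependence. Any other dimension of a smooth growth rate requires dependence at the lag where it is observed, and Theorems \ref{thm:main} and \ref{thm:sharp} measure how much. In terms of maximal correlation, this confirms the view that multifractality beyond two dimensions is due to memory. In terms of the strong mixing rate $k^{-\theta}$, that view is correct above the block length $n^{1/(1+\theta)}$ and incorrect below it.

The results are asymptotic and concern positive orders and plain block sums. Detrended and wavelet statistics are not covered. We do not find the best constant $c$ in \eqref{eq:main}. The sequences that show sharpness are built for that purpose, and we do not claim that the marginal in Theorem \ref{thm:critical} is regularly varying. We also make no claim about the Hausdorff spectrum of sample paths, which is non-trivial already for L\'evy processes (Jaffard, 1999).

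\section{Proofs}

Theorems \ref{thm:main} and \ref{thm:fields} are proved together, so the first two lemmas are stated on $\mathbb Z^d$. Let $Y_t$ be the sum of the $X_i$ over $\{1,\dots,t\}^d$, and put $p_t(x)=P(|Y_t|>x)$. We say that condition $M(m,c,b)$ holds if
\[
\Cov(f,g)\le c\sqrt{\Var f\,\Var g}+b
\]
whenever $f$ and $g$ take values in $[0,1]$ and are determined by two opposite coordinate half-spaces at distance at least $m$. Two-part conditions of this type go back to Bradley and Peligrad (1986). The letter $C$ denotes constants that do not depend on $n$.

The first lemma turns a bound on the statistic into a bound on probabilities.

\begin{lemma}\label{lem:freq}
Assume $M(t,c,b)$ with $c\le1/4$ and $b>0$. Let $2\le N\le n$, and let $S$ be the average of the $q$th absolute powers of the sums over the $N^d$ cubes of side $t$ that tile $\{1,\dots,Nt\}^d$. If $P(S\le B)\ge1/\ln n$, then for all $x>0$
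\[
p_t(x)\le CBx^{-q}+C(\ln n)^3\big(b+N^{-d(1-2c)}\big),
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Write $p=p_t(x)$. We may assume $p\ge b$. Choose $k$ with $N/4<2^k\le N/2$, and keep the $2^J$ cubes with indices in $\{2,4,\dots,2^{k+1}\}^d$, where $J=dk$. Merge them in pairs, one coordinate direction after another, in $J$ rounds. The two groups merged at any step are translates of each other, and they lie in opposite half-spaces at distance greater than $t$.

Attach a centred variable to every group as follows. For a single cube, $U_0$ is the indicator that its sum exceeds $x$ in absolute value, minus $p$. If two groups with variables $U_j$ and $U_j'$ are merged, put $W_j=U_j+U_j'$. Obtain $U_{j+1}$ by projecting $W_j$ onto $[-L_{j+1},L_{j+1}]$ and centring, where $L_j=(2^jp/b)^{1/2}$.

The variable $U_j$ ranges over an interval of length at most $2L_j$. Condition $M(t,c,b)$ therefore gives
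\[
\Var U_{j+1}\le\Var W_j\le2(1+c)\Var U_j+8\cdot2^jp .
\]
By induction, $\Var U_j$ and $\Var W_{j-1}$ are at most $(4j+1)(2+2c)^jp$. Moreover, $E|U_j-W_{j-1}|\le2\Var W_{j-1}/L_j$. There are $2^{J-j}$ groups after round $j$. So the average $\bar U$ of the $2^J$ copies of $U_0$ satisfies
\[
E|\bar U|\le\Big((4J+1)p\Big(\frac{1+c}2\Big)^J\Big)^{1/2}+2\sqrt{pb}\sum_{j\ge1}(4j+1)\Big(\frac{1+c}{\sqrt2}\Big)^j .
\]
The series converges, and $1+c\le2^{2c}$. Hence
\[
P(|\bar U|>p/2)\le C\Big(\frac{(\ln n)(b+N^{-d(1-2c)})}{p}\Big)^{1/2}.
\]
If the right side is at least $1/\ln n$, the lemma follows. Otherwise there is an outcome with both $S\le B$ and $|\bar U|\le p/2$. For this outcome a proportion at least $4^{-d}p/2$ of the $N^d$ sums exceed $x$ in absolute value, so $4^{-d}px^q/2\le B$.
\end{proof}

The second lemma says that, in the absence of distant pairs of large values, the tail of a block sum is a polynomial in the side of the block. Reducing a large sum to one cluster is a familiar idea under regular variation (Davis and Hsing, 1995). Here nothing is assumed about the tails.

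\begin{lemma}\label{lem:poly}
Let $m\ge1$ and $k_0\ge2$ be integers, let $x>0$, and assume $M(m,c,b)$. Put
\[
\pi=p_m\big(x/(4k_0^d)\big),\qquad\Delta=(k_0+3)^{3d}(\pi^2+c\pi+b).
\]
There are $\nu_0,\dots,\nu_d\ge0$ such that $\Pi(k)=\sum_{l=0}^d\nu_l(k-1)^l$ satisfies
\[
p_{km}(x)-\Delta\le\Pi(k)\le p_{km}(x/2)+\Delta,\qquad k=2,\dots,k_0 .
\]
\end{lemma}

\begin{proof}
Let $Z_i$, $i\in\mathbb Z^d$, be the sums over the grid of cubes of side $m$, indexed so that $Y_{km}=\sum_{i\in Q_k}Z_i$ with $Q_k=\{1,\dots,k\}^d$. Call $i$ large if $|Z_i|>x/(4k_0^d)$. Let $\tilde Z_i=Z_i$ for large $i$, and $\tilde Z_i=0$ otherwise. Then
\begin{equation}\label{eq:small}
\Big|Y_{km}-\sum_{i\in Q_k}\tilde Z_i\Big|\le x/4 .
\end{equation}
Two given indices at sup-distance at least $2$ are both large with probability at most $\pi^2+c\pi+b$. Let $\mathcal L$ be the set of large indices in $\{-1,\dots,k_0+1\}^d$, and let $G$ be the event that $\mathcal L$ contains no such pair. Then $P(G^c)\le(k_0+3)^{2d}(\pi^2+c\pi+b)$.

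Let $A_v$ be the event that the set of large indices in $v+\{-1,0,1\}^d$ is non-empty and has coordinatewise minimum $v$. On $G$, and for $v\in\{0,\dots,k\}^d$, this event holds exactly when $\mathcal L$ is non-empty with coordinatewise minimum $v$. Indeed, under $A_v$ each coordinate of $v$ is attained by a member of $\mathcal L$, so all of $\mathcal L$ lies in $v+\{-1,0,1\}^d$. The converse is immediate. If $\mathcal L$ meets $Q_k$, its minimum belongs to $\{0,\dots,k\}^d$. Consequently, on $G$,
\[
\mathbf 1\Big\{\Big|\sum_{i\in Q_k}\tilde Z_i\Big|>\frac{3x}4\Big\}
=\sum_{v\in\{0,\dots,k\}^d}\mathbf 1\Big\{A_v,\ \Big|\sum_{i\in Q_k\cap(v+\{0,1\}^d)}\tilde Z_i\Big|>\frac{3x}4\Big\}.
\]
Let $\Pi(k)$ be the expectation of the right side. The set $(Q_k-v)\cap\{0,1\}^d$ is a product. Each factor is $\{1\}$ if the corresponding coordinate of $v$ is $0$, is $\{0\}$ if that coordinate is $k$, and is $\{0,1\}$ for its other $k-1$ values. By stationarity the expectation of a summand depends only on this product. So $\Pi$ has the stated form, with coefficients that do not depend on $k$. Outside $G$ the two sides differ by at most $(k_0+1)^d$. Now use \eqref{eq:small}.
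\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and of the first assertion of Theorem \ref{thm:fields}]
Let $t(\sigma)$ be the block side used at the exponent $\sigma$. It is $\lfloor n^\sigma\rfloor$ in Theorem \ref{thm:main}, where $d=1$, and $2^{\lfloor\sigma\log_2n\rfloor}$ in Theorem \ref{thm:fields}. Write $r=R(q,s)$, and let $\gamma>0$ be the distance from $\tau$ to $\{0,\dots,d\}$. Fix a power of two $K\ge2$ with
\begin{equation}\label{eq:K}
(d+1)2^{d+q+1}K^{-\gamma}\le\tfrac12 .
\end{equation}
Put $k_0=2K^2$, $\kappa=\log_2(4k_0^d)$ and $C_0=3+|\tau|+d(q+1)$. Fix $\beta\in(0,1/4)$ with
\begin{equation}\label{eq:beta}
(C_0+q+2)\beta<\min\{|\tau|,1/(2\kappa)\}.
\end{equation}
Choose $c\in(0,1/4]$ so that $u<d(1-s)(1-2c)$ and $c\le1/(2C_1)$, where $C_1=C_1(q,\tau,d)$ is the constant in \eqref{eq:final} below.

Suppose that the assertion fails for some $\varepsilon$. Then $M(n^{s-\varepsilon},c,b)$ holds with $b=n^{-u-\varepsilon}$ for infinitely many $n$, and from now on $n$ is a large one of these. Let $\delta\in(0,\varepsilon/2)$ be small, and put $\eta=\beta\delta$. By differentiability in $s$ we may assume that
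\begin{equation}\label{eq:tangent}
R(q,\sigma)\le r+\tau(\sigma-s)+\eta\qquad\text{for }|\sigma-s|\le2\delta .
\end{equation}
The proof has five parts.

\medskip
(a) \emph{A lower bound at one block length.} We show that
\begin{equation}\label{eq:lower}
p_{t(s)}(n^{h-\eta})\ge n^{-u-\eta}.
\end{equation}
This is the usual G\"artner--Ellis argument. Put $\eta_1=\eta/(4+6q)$. By differentiability in $q$, there is $\zeta\in(0,q)$ with $R(q\pm\zeta,s)\le r\pm\zeta h+\zeta\eta_1$. By Definition \ref{def:rate}, with probability bounded away from zero the statistics at side $t(s)$ satisfy
\[
S_q\ge n^{r-\zeta\eta_1},\qquad S_{q\pm\zeta}\le n^{r\pm\zeta h+2\zeta\eta_1}.
\]
On this event, the sums of absolute value at most $n^{h-4\eta_1}$ contribute at most $n^{\zeta(h-4\eta_1)}S_{q-\zeta}\le n^{r-2\zeta\eta_1}$ to $S_q$. Those above $n^{h+4\eta_1}$ contribute at most $n^{-\zeta(h+4\eta_1)}S_{q+\zeta}\le n^{r-2\zeta\eta_1}$. The remaining blocks therefore form a proportion at least
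\[
\tfrac12n^{r-\zeta\eta_1-q(h+4\eta_1)}\ge\tfrac12n^{-u-5q\eta_1}.
\]
Taking expectations gives \eqref{eq:lower}.

\medskip
(b) \emph{An upper bound at all nearby block lengths.} We show that
\begin{equation}\label{eq:upper}
p_t(x)\le n^{r+C_0\eta}(t/n^s)^\tau x^{-q}\qquad\text{for }\ \tfrac14n^{s-\delta}\le t\le4n^{s+\delta},\quad0<x\le n^h .
\end{equation}
Here $t$ is any integer in the setting of Theorem \ref{thm:main}, and any power of two in that of Theorem \ref{thm:fields}.

Call $\sigma\in[s-2\delta,s+2\delta]$ good if
\[
P\big(R_n(q,\sigma)\le r+\tau(\sigma-s)+2\eta\big)\ge1/\ln n,
\]
and bad otherwise. By \eqref{eq:tangent}, each fixed $\sigma$ is good for all large $n$. The bad exponents form a Borel set, since $R_n(q,\sigma)$ is a step function of $\sigma$. By dominated convergence its Lebesgue measure tends to zero. For good $\sigma$, Lemma \ref{lem:freq} gives
\begin{equation}\label{eq:good}
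p_{t(\sigma)}(x)\le Cn^{r+\tau(\sigma-s)+2\eta}x^{-q},\qquad0<x\le n^h .
\end{equation}
The second term in the lemma has been absorbed. This is possible because the right side of \eqref{eq:good} is at least $n^{-u-2\delta|\tau|}$, while for small $\delta$
\[
u+2\delta|\tau|<\min\{u+\varepsilon,\ d(1-s-2\delta)(1-2c)\}.
\]

Write $t=n^{\sigma_t}$. In the setting of Theorem \ref{thm:main}, define $\sigma'$ by $n^{\sigma'}=n^\sigma+t$ for $\sigma\in[\sigma_t,\sigma_t+\eta]$. The map $\sigma\mapsto\sigma'$ has derivative in $[1/2,1]$. Once the bad set has measure less than $\eta/3$, there is therefore a $\sigma$ for which both $\sigma$ and $\sigma'$ are good. Since $t(\sigma')-t(\sigma)=t$, stationarity gives
\[
p_t(x)\le p_{t(\sigma')}(x/2)+p_{t(\sigma)}(x/2).
\]
In the setting of Theorem \ref{thm:fields}, take a good $\sigma\in[\sigma_t-\eta,\sigma_t]$. A cube of side $t$ consists of $k\le(2n^\eta)^d$ cubes of side $t(\sigma)$, so $p_t(x)\le k\,p_{t(\sigma)}(x/k)$. In both cases \eqref{eq:upper} follows from \eqref{eq:good}.

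\medskip
(c) \emph{A block length that can be halved repeatedly.} Put $J=\lfloor\delta\log_2n\rfloor$ and $x_0=n^{h-\eta}/2$. We find a multiple $t_0$ of $2^J$ in $[n^s/2,n^s]$ with
\begin{equation}\label{eq:start}
p_{t_0}(x_0)\ge\tfrac12n^{-u-\eta}.
\end{equation}
For dyadic cubes take $t_0=t(s)$. Otherwise write $t(s)=t_0+v$, where $0\le v<2^J$. Let $w=\lceil n^{s-\delta}\rceil$ if $\tau>0$, and $w=\lceil n^{s+\delta}\rceil$ if $\tau<0$. Note that $v\le w$. A sum of $v$ consecutive terms is the difference of sums of $w+v$ and $w$ consecutive terms. By \eqref{eq:upper} and \eqref{eq:beta},
\[
p_v(x_0)\le Cn^{-u+(C_0+q)\eta-|\tau|\delta}\le Cn^{-u-2\eta}.
\]
Since $p_{t(s)}(2x_0)\le p_{t_0}(x_0)+p_v(x_0)$, inequality \eqref{eq:start} follows from \eqref{eq:lower}.

\medskip
(d) \emph{From powers of $n$ to constants.} Bounds \eqref{eq:upper} and \eqref{eq:start} match only up to a small power of $n$. We remove this loss by a selection in the spirit of P\'olya peaks. For integers $|j|\le J$ and $i\ge0$ put
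\[
t_j=2^jt_0,\qquad x_i=2^{-i}x_0,\qquad F(j,i)=p_{t_j}(x_i)\,x_i^q\,2^{-j\tau}.
\]
Then $F(0,0)\ge2^{-q-1}n^{r-(q+1)\eta}$, and $F\le Cn^{r+C_0\eta}$ everywhere.

Start at $(0,0)$. From $(j,i)$, move to any $(j',i')$ with $|j'-j|\le\kappa$, $0\le i'-i\le\kappa$ and $F(j',i')>2F(j,i)$, for as long as such a point exists. There are at most $(C_0+q+2)\eta\log_2n$ moves. By \eqref{eq:beta} the walk stops at a point with $|j|,i\le\frac12\delta\log_2n$, so all neighbours of that point are in the domain of $F$. Write $t=t_j$, $x=x_i$ and $p=p_t(x)$ there. Then
\begin{equation}\label{eq:peak}
p_{2^lt}(2^{-k}x)\le2^{1+l\tau+kq}\,p\qquad\text{for integers }|l|\le\kappa,\quad0\le k\le\kappa .
\end{equation}
The bounds on $F$ also give $\ln p/\ln n=-u+O(\delta)$, with an implied constant depending only on $q,\tau,d$. Since $u>0$, a small enough $\delta$ ensures that
\begin{equation}\label{eq:psmall}
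p\to0\qquad\text{and}\qquad b/p\to0 .
\end{equation}

\medskip
(e) \emph{The contradiction.} Apply Lemma \ref{lem:poly} with the integer $m=t/(2K)\ge n^{s-\varepsilon}$. By \eqref{eq:peak}, $\pi\le Cp$, and hence $\Delta\le C(p^2+cp+b)$, where $C$ depends only on $q,\tau,d$. The values $k=2,\ 2K,\ 2K^2$ correspond to the sides $t/K,\ t,\ Kt$. Using \eqref{eq:peak} again,
\[
\Pi(2)\le2^{q+1}K^{-\tau}p+\Delta,\qquad\Pi(2K)\ge p-\Delta,\qquad\Pi(2K^2)\le2^{q+1}K^{\tau}p+\Delta .
\]
Every degree $l\in\{0,\dots,d\}$ satisfies $l\le\tau-\gamma$ or $l\ge\tau+\gamma$. In the two cases we use, respectively,
\[
\nu_l(2K-1)^l\le2^dK^l\,\Pi(2),\qquad\nu_l(2K-1)^l\le K^{-l}\,\Pi(2K^2).
\]
Summing over $l$ gives
\[
p\le(d+1)2^{d+q+1}K^{-\gamma}p+(d+2)(2K)^d\Delta .
\]
By \eqref{eq:K}, it follows that
\begin{equation}\label{eq:final}
1\le C_1(p+c+b/p)
\end{equation}
for a constant $C_1$ depending only on $q,\tau,d$. This contradicts \eqref{eq:psmall} and $c\le1/(2C_1)$.
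\end{proof}

For Remark \ref{rem:moments}, use expectations in place of sample averages in parts (a) and (b), and obtain \eqref{eq:good} from Markov's inequality. The upper bound on $u$ was needed only to apply Lemma \ref{lem:freq}.

\begin{proof}[Proof of Corollary \ref{cor:01} and of the second assertion of Theorem \ref{thm:fields}]
Suppose that $D(q,s)\notin\{0,\dots,d\}$. The functions $u$ and $d(1-s)-u$ are non-negative. If one of them vanished at $(q,s)$, so would its derivative in $s$, and $D$ would be $d$ or $0$. Thus $0<u<d(1-s)$ and $D\notin\{0,\dots,d\}$ on a neighbourhood of $(q,s)$.

If $\tau$ took only values in $\{0,\dots,d\}$ on a disc in this neighbourhood, it would be constant there. Then $D=d-\tau$ would belong to $\{0,\dots,d\}$, which is false. So there are points $(q',s')$ arbitrarily close to $(q,s)$, with $s'>s$, at which \eqref{eq:main} applies. Taking $\varepsilon<s'-s$ gives $\liminf\rho_n(n^s)>0$. By continuity of $u$ it also gives $a_n(n^s)\ge n^{-u(q,s)-o(1)}$. As $u(q,s)<d(1-s)$, this is incompatible with $a_n(n^s)\le n^{d(s-1)+o(1)}$.
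\end{proof}

The two sharpness theorems use one construction. It adapts to stationary sequences the idea of prescribing scaling exponents by sparse bumps of many sizes, as in Jaffard (2000).

A \emph{tooth} of integer half-width $w$ and height $H$ is the function $i\mapsto H(1-|i-w|/w)_+$ on $\mathbb Z$. A \emph{shape} of length $\ell$ is a sum of translated teeth placed side by side within $[0,\ell]$. Take countably many shapes $g_j$, with integer lengths $\ell_j\ge2$ and rates $\lambda_j\in[0,1]$, such that
\[
\Lambda(k)=\sum_{j:\,\ell_j\ge k}\lambda_j\ell_j
\]
is finite. Mark each pair $(j,v)$, $v\in\mathbb Z$, independently with probability $\lambda_j$. The mark has type $j$ and occupies $[v,v+\ell_j]$. It is \emph{retained} if it meets no other mark of the same or greater length. Retained marks are disjoint. Put
\[
V_i=\sum_{(j,v)\text{ retained}}g_j(i-v),\qquad X_i=V_i-V_{i-1}.
\]
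This sequence is strictly stationary. For a set $\mathcal J$ of types and an integer $t\ge1$, let
\[
B_{\mathcal J}(q,t)=\sum_{j\in\mathcal J}\lambda_j\sum_{\text{teeth of }g_j}wH^q\min(1,t/w)^q .
\]

\begin{lemma}\label{lem:teeth}
The sequence just defined has the following properties. The shapes and rates may depend on $n$.
\begin{enumerate}
\item[(i)] $a(k)\le30\,\Lambda(k/8)$ for $k\ge1$.
\item[(ii)] Let $t=\lfloor n^s\rfloor$. On the event that no mark of a type outside $\mathcal J$ meets $[0,n]$, the statistic $S_q(n,n^s)$ is bounded by a random variable with mean at most $2^{q+2}B_{\mathcal J}(q,t)$. If $\mathcal J$ contains all types, then $E|X_1|^q\le2^{q+2}B_{\mathcal J}(q,1)$.
\item[(iii)] Let $j=j_n$ satisfy $n\lambda_j\to\infty$, $\ell_j\le n/4$ and $\Lambda(\ell_j)\to0$. With probability tending to one, at least $n\lambda_j/8$ retained marks of type $j$ lie in $[0,n/2]$. Each of their teeth with $w\ge2t$ contains its own block of length $t$, and the sum over that block is $Ht/w$.
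\end{enumerate}
\end{lemma}

\begin{proof}
(i) The probability that a mark of length at least $k/8$ meets $[0,k]$ is at most $\sum_{\ell_j\ge k/8}\lambda_j(k+\ell_j+1)\le10\Lambda(k/8)$. Outside this event, the marks that can contribute to $(X_i)_{i\le0}$, and all marks meeting them, end before $k/4$. The corresponding marks for $(X_i)_{i\ge k}$ start after $3k/4$. So the past and the future coincide with those computed from the independent families of marks with $v<k/2$ and $v\ge k/2$. Hence $a(k)$ is at most three times the probability of the exceptional event.

(ii) A block sum is $V_{i+t}-V_i$, and at most two retained teeth contribute to it. Its $q$th absolute power is at most $2^q$ times the sum of the $q$th absolute powers of the increments of all marked teeth with types in $\mathcal J$. A tooth has a non-zero increment for at most $4w$ positions, and that increment is at most $H\min(1,t/w)$ in absolute value. Take expectations.

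(iii) The number of marks of type $j$ with $0\le v\le n/4$ is binomial with mean at least $n\lambda_j/4$. Given its presence, each is discarded with probability at most $3\Lambda(\ell_j)$. Chebyshev's and Markov's inequalities give the count. The rising side of a tooth has length $w\ge2t$, so it contains a complete block. The blocks of the partition function cover $[0,n/2]$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Take a rectangular grid of $O(\ln^2n)$ points $(p_j,\sigma_j)$ in $U$, with mesh at most $1/\ln n$, that includes the corners. Let $h_j$ and $u_j$ be the values of $h$ and $u$ at these points. Let $g_j$ be a single tooth, with
\[
w_j=2\lceil n^{\sigma_j}\rceil,\qquad H_j=n^{h_j},\qquad\ell_j=2w_j,\qquad\lambda_j=n^{-u_j}/w_j .
\]
If $\ell_j\ge n^s/8$, then $\sigma_j\ge s-o(1)$. Since $u_*$ is continuous, Lemma \ref{lem:teeth}(i) gives the mixing bound. Also $\Lambda(1)\to0$, because $\min_Uu>0$.

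Fix $(q,s)\in U$ and let $t=\lfloor n^s\rfloor$. By convexity in $q$,
\[
qh_j-u_j=R(p_j,\sigma_j)+(q-p_j)h_j\le R(q,\sigma_j).
\]
Since $0\le\tau\le q$, we have $R(q,\sigma_j)+q\min(0,s-\sigma_j)\le R(q,s)$. With all types in $\mathcal J$, it follows that $B_{\mathcal J}(q,t)\le C(\ln n)^2n^{R(q,s)}$. Lemma \ref{lem:teeth}(ii) and Markov's inequality give the upper bound on $R_n(q,s)$.

For the lower bound, choose grid points $(p_j,\sigma_j)\to(q,s)$ with $\sigma_j\ge s$. Then $n\lambda_j=n^{1-s-u+o(1)}\to\infty$ and $w_j\ge2t$. By Lemma \ref{lem:teeth}(iii), with probability tending to one,
\[
S_q(n,n^s)\ge n^{s-1}\,\frac{n\lambda_j}8\Big(\frac{H_jt}{w_j}\Big)^q=n^{qh-u+o(1)}=n^{R(q,s)+o(1)} .
\]

(b) Apply Theorem \ref{thm:main} at the interior points $(q,\sigma)$ with $\sigma>s$ and $\tau\notin\{0,1\}$, taking $\varepsilon<\sigma-s$. These points are dense in the set over which $u_*(s)$ is a minimum.
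\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
The functions $R_0$ and $\tau$ are differences of convex functions. They are therefore locally Lipschitz, and differentiable outside a countable set. Below, $q$ is a point of differentiability. Then $u(q,\cdot)$ is affine on $I$, with slope $q\tau'(q)-\tau(q)$. Fix $s\in I$ with $s>s_0$.

(a) Since $u(\cdot,s)$ is non-decreasing, $Q$ splits into consecutive intervals on which $u=0$, $0<u<1-s$ and $u=1-s$. On the first, the non-negative affine function $u(q,\cdot)$ vanishes at an interior point of $I$, so $q\tau'-\tau=0$. On the third, the same argument with the upper bound in \eqref{eq:urange} gives $q\tau'-\tau=-1$. Integrating these equations gives the stated forms.

On the second interval, suppose that $\tau(q)\notin\{0,1\}$. Theorem \ref{thm:main} with $\varepsilon=(s-s_0)/2$ gives $\rho_n(n^{s_0})>c$ and $a_n(n^{s_0})>n^{s_0-1+\varepsilon}$ for large $n$. This contradicts either hypothesis. By continuity, $\tau$ is identically $0$ or identically $1$ there.

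(b) Convexity gives $0\le u(q,s)\le R(2q,s)-2R(q,s)$, which tends to $0$ as $q\downarrow0$. If $u(q,s)=0$ for some $q>0$, then $\tau$ is linear on $(0,q)$, as in (a). Otherwise $0<u(q,s)<\min(v,1-s)$ for all small $q$, and Theorem \ref{thm:main} forces $\tau(q)\in\{0,1\}$. Since $\tau(0+)=0$, the function $\tau$ then vanishes near $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
The assumptions give $0\le D\le1$ and $0\le\tau(q)\le q$. The function $\varphi(q)=Aq-\theta-\tau(q)$ is convex, with $\varphi(0)<0=\varphi(\alpha)$. So it is negative on $(0,\alpha)$ and positive on $(\alpha,\infty)$.

For each integer $L\ge1$ put $T=2^L$ and define a shape $g_L$ as follows. For every $w\in\{1,2,4,\dots,T\}$ and every $p\in\{1/L,2/L,\dots,L\}$, include
\[
\big\lceil(T/w)^{D(p)}\big\rceil\quad\text{teeth of half-width $w$ and height}\quad T^A(w/T)^{\tau'(p)} .
\]
There are at most $2L^3$ pairs $(w,p)$, and each uses length at most $2T$. We may thus take $\ell_L=4L^3T$ and $\lambda_L=\ell_L^{-1-\theta}$. Then $\Lambda(k)=O(k^{-\theta})$, and Lemma \ref{lem:teeth}(i) gives the mixing rate.

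By concavity, $1-D(p)+q\tau'(p)=\tau(p)+(q-p)\tau'(p)\ge\tau(q)$. Also $\min(1,t/w)^q\le(t/w)^{\tau(q)}$. Hence
\begin{equation}\label{eq:burst}
\lambda_L\sum_{\text{teeth of }g_L}wH^q\min(1,t/w)^q
\le4L^3\lambda_LT^{1+Aq}(t/T)^{\tau(q)}
\le4L^3T^{\varphi(q)}t^{\tau(q)} .
\end{equation}
For $t=1$ and $q<\alpha$ this is summable in $L$, so $E|X_1|^q<\infty$.

Now let $q\ge\alpha$, $s<s_\theta$, $t=\lfloor n^s\rfloor$ and $0<\varepsilon<s_\theta-s$. Put $\mathcal J=\{L:2^L\le n^{s_\theta+\varepsilon}\}$. The probability that a mark of another type meets $[0,n]$ is at most
\[
\sum_{L\notin\mathcal J}\lambda_L(n+\ell_L+1)=O\big(n^{-(1+\theta)\varepsilon}+n^{-\theta s_\theta}\big).
\]
By \eqref{eq:burst} and Lemma \ref{lem:teeth}(ii), with probability tending to one,
\[
R_n(q,s)\le s\tau(q)+(s_\theta+\varepsilon)\varphi(q)+\varepsilon .
\]

For the lower bound take $L=\lfloor(s_\theta-\varepsilon)\log_2n\rfloor$. By Lemma \ref{lem:teeth}(iii), a retained copy of $g_L$ lies in $[0,n/2]$ with probability tending to one. Use its teeth with $2t\le w<4t$ and with one value of $p$ such that $|p-q|\le1/L$. Since $q\tau'(p)-D(p)\to\tau(q)-1$, they give
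\[
S_q(n,n^s)\ge n^{s-1}\,4^{-q}\,T^{Aq}(w/T)^{q\tau'(p)-D(p)}
=n^{s\tau(q)-1+(s_\theta-\varepsilon)(1+\theta+\varphi(q))+o(1)} .
\]
As $\varepsilon$ is arbitrary, \eqref{eq:critical} follows.

Finally, if $E|X_1|^q$ were finite for some $q>\alpha$, we would have $ES_q(n,n^s)\le Cn^{s\max(1,q)}$. For small $s$ this contradicts \eqref{eq:critical}, because $\varphi(q)>0$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bacry, E., A. Gloter, M. Hoffmann and J.-F. Muzy (2010). Multifractal analysis in a mixed asymptotic framework. \emph{Ann. Appl. Probab.} 20, 1729--1760.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.

Bradley, R. C. and M. Peligrad (1986). Invariance principles under a two-part mixing assumption. \emph{Stochastic Process. Appl.} 22, 271--289.

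Davis, R. A. and T. Hsing (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Ann. Probab.} 23, 879--917.

Grahovac, D., M. Jia, N. N. Leonenko and E. Taufer (2013). Asymptotic properties of the partition function and applications in tail index inference of heavy-tailed data. arXiv:1310.0333.

Grahovac, D. and N. N. Leonenko (2014). Detecting multifractal stochastic processes under heavy-tailed effects. \emph{Chaos Solitons Fractals} 65, 78--89.

Heyde, C. C. (2009). Scaling issues for risky asset modelling. \emph{Math. Methods Oper. Res.} 69, 593--603.

Jaffard, S. (1999). The multifractal nature of L\'evy processes. \emph{Probab. Theory Related Fields} 114, 207--227.

Jaffard, S. (2000). On the Frisch--Parisi conjecture. \emph{J. Math. Pures Appl.} 79, 525--552.

Kantelhardt, J. W., S. A. Zschiegner, E. Koscielny-Bunde, S. Havlin, A. Bunde and H. E. Stanley (2002). Multifractal detrended fluctuation analysis of nonstationary time series. \emph{Physica A} 316, 87--114.

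Kwapie\'n, J., P. Blasiak, S. Dro\.zd\.z and P. O\'swi\c{e}cimka (2023). Genuine multifractality in time series is due to temporal correlations. \emph{Phys. Rev. E} 107, 034139. arXiv:2211.00728.

Lude\~na, C. and P. Soulier (2014). Estimating the scaling function of multifractal measures and multifractal random walks using ratios. \emph{Bernoulli} 20, 334--376.

Nakao, H. (2000). Multi-scaling properties of truncated L\'evy flights. \emph{Phys. Lett. A} 266, 282--289.

Ossiander, M. and E. C. Waymire (2000). Statistical estimation for multiplicative cascades. \emph{Ann. Statist.} 28, 1533--1560.

Sly, A. (2005). \emph{Self-similarity, Multifractionality and Multifractality}. Thesis, Australian National University.

Zamparo, M. (2017). Apparent multifractality of self-similar L\'evy processes. \emph{Nonlinearity} 30. arXiv:1511.04312.

\endgroup
\end{document}
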